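# One Hub Suffices Below Exponent Two: Constant-Factor Single-Path VPN Design with Unit Marginals and Convex Costs

Claude

*Autonomous unpublished manuscript*

We study single-path oblivious routing in the hose model. The input is an undirected graph with terminals of unit marginal, and traffic is either symmetric or goes from $k$ senders to $k$ receivers. A routing template fixes one path for each communicating pair, and so determines a capacity $u(e)$ for each edge. The simplest solutions are *hub routings*, in which every terminal reserves a path to one common node. The VPN theorem of Goyal et al. [2013] is equivalent to the statement that every symmetric template admits a random hub routing with expected load at most $u(e)$ on each edge.

We prove a tail bound. In both traffic models, every template admits a random hub routing whose load on each edge $e$ exceeds $\lambda u(e)$ with probability $O(1/\lambda^2)$. This rate is best possible. The bound implies the VPN theorem up to a constant factor, and also the lower bound of Borodin and Hopcroft [1982] for deterministic permutation routing.

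We use it to determine, for every convex cost function and up to absolute constants, the worst-case ratio between the best hub routing and the best single-path template. For edge costs $c(e)x^p$ this ratio is $\Theta(1/(2-p))$ if $1\le p<2$, $\Theta(\log k)$ if $p=2$, and $\Theta(k^{p-2})$ for fixed $p>2$. In particular, minimum-cost flow computations give a constant-factor approximation algorithm for each $1\le p<2$.

Additional Key Words and Phrases: Network design, hose model, oblivious routing, convex costs, multiflows

## 1. INTRODUCTION

A network often has to be provisioned before its traffic is known. In *oblivious routing* the routes are fixed in advance as well, and each edge receives enough capacity for the worst admissible traffic pattern. The basic case allows one path per pair, and admits any pattern in which each terminal handles at most one unit. It has been studied under two objectives, with quite different conclusions.

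The older objective is the largest capacity. Borodin and Hopcroft [1982] proved that deterministic oblivious permutation routing on $n$ nodes of degree at most $\Delta$ needs capacity $\Omega(\sqrt n/\Delta^{3/2})$ on some edge. Good schemes for this objective disperse the traffic, and randomized ones can do far better [Valiant and Brebner 1981].

The other objective is a weighted sum of the capacities. This is the *virtual private network* (VPN) problem [Fingerhut et al. 1997; Duffield et al. 1999; Gupta et al. 2001]. Here it pays to concentrate the traffic. Building on Grandoni et al. [2008], Goyal et al. [2013] proved that for symmetric traffic it is optimal to send everything through one node.

Goyal et al. describe the two problems as counterparts of each other. Between them lie the convex costs, such as $\sum_e c(e)u(e)^p$, which are used to model energy consumption and other diseconomies of scale. We ask how far into this range a single hub remains a good solution. The answer comes from one structural property of single-path templates, which explains both classical results up to constant factors.

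### 1.1. The VPN Problem with Nonlinear Costs

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges. Each terminal in a finite set $W$ is placed at a node, and several terminals may share a node. We treat two traffic models.

- (*Symmetric*). Here $|W|=k$, and every unordered pair of terminals may communicate.
- (*Balanced*). Here $W$ is the disjoint union of a set $I$ of $k$ senders and a set $J$ of $k$ receivers, and every pair in $I\times J$ may communicate. Permutation routing is the case of one sender and one receiver at each node.

A *hose demand* assigns a value $D_{ij}\ge0$ to each communicating pair, with total at most $1$ at each terminal. A *template* assigns a simple path $P_{ij}$ to each communicating pair. Its capacity requirement is
$$u(e):=\max_D\sum_{ij:\,e\in P_{ij}}D_{ij},$$
where the maximum is over hose demands. Note that $u(e)=0$ or $u(e)\ge1$.

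All marginals in this article equal $1$. A site with integer marginal $b$ can be represented by $b$ terminals, but these may then use different paths. We make no claim for the variant in which they must share their paths.

A *cost function* is a nondecreasing $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$. Given a cost function $f_e$ for each edge, let $\mathrm{OPT}$ be the minimum of $\sum_e f_e(u(e))$ over all templates.

A *hub routing* consists of a node $v$ and a path $Q_w$ from each terminal $w$ to $v$. Its *load* on $e$ is $L(e):=|\{w:e\in Q_w\}|$. Choosing $P_{ij}$ inside $Q_i\cup Q_j$ gives a template with $u\le L$. As for the VPN trees of Goyal et al., we charge a hub routing for its full load, and let $\mathrm{HUB}$ be the minimum of $\sum_e f_e(L(e))$. Thus $\mathrm{OPT}\le\mathrm{HUB}$.

The VPN theorem says that $\mathrm{OPT}=\mathrm{HUB}$ for linear costs in the symmetric model, and that the paths $Q_w$ may then be taken to form a tree. The tree property is lost as soon as $f_e(x)=x^p$ with $p>1$. Put $k/2$ terminals at each of two nodes, and join the nodes by $k/2$ parallel edges. A tree costs $(k/2)^p$, while a hub routing can cost $k/2$. As we shall see, the hub is a much more robust feature than the tree.

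### 1.2. Contributions of This Article

By linear programming duality, the VPN theorem can be stated without costs: every symmetric template admits a random hub routing with $\mathbb E\,L(e)\le u(e)$ for all $e$. This gives only $\Pr[L(e)>\lambda u(e)]\le1/\lambda$, which is too weak to yield a constant factor for any $p>1$. Our main theorem squares the rate of decay. Throughout, $K:=124$.

**THEOREM 1.1.** *Let $u$ be the capacity requirement of a single-path template with unit marginals, in the symmetric or the balanced model. There is a probability distribution over hub routings such that, for every edge $e$ and every $\lambda>0$,*
$$\Pr[L(e)>\lambda u(e)]\le K^2/\lambda^2 .$$

The distribution depends only on the template, so it serves all cost functions at once. For a cost function $f$, let $\Gamma(f)\in[0,\infty]$ be the least number such that
$$\int_1^\infty \frac{f(\lambda x)}{\lambda^3}\,d\lambda\le\Gamma(f)\,f(x)\qquad\text{for all }x\ge1,$$
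with $\Gamma(f)=\infty$ if no finite number works. If $p<2$ and $f(\lambda x)\le\lambda^pf(x)$ for all $\lambda,x\ge1$, then $\Gamma(f)\le1/(2-p)$. This covers concave costs, powers below two, and such powers with a start-up charge.

**THEOREM 1.2.** *The following hold in both models, with unit marginals.*

(a) *If $\Gamma(f_e)\le\Gamma<\infty$ for every edge, then $\mathrm{HUB}\le2K^2\Gamma\cdot\mathrm{OPT}$.*

(b) *Let $f$ be a convex cost function with $f(1)>0$. Over instances with $f_e=f$ for all $e$, the supremum of $\mathrm{HUB}/\mathrm{OPT}$ is at least $\Gamma(f)/768$.*

(c) *If every $f_e$ is convex, a cheapest hub routing can be found by $|V|$ minimum-cost flow computations, on graphs of size polynomial in $|E|$ and $k$.*

So for a convex $f$ with $f(1)>0$, hub routing is within a constant factor of optimal on all networks if and only if $\Gamma(f)$ is finite. For powers we also find the rate at which it fails.

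**COROLLARY 1.3.** *Let $f_e(x)=c(e)x^p$ with $c\ge0$, in either model with unit marginals. For $1\le p<2$, the supremum of $\mathrm{HUB}/\mathrm{OPT}$ over all instances is $\Theta(1/(2-p))$. Over instances with a given $k$, the supremum is $\Theta(\log k)$ for $p=2$, and $\Theta(k^{p-2})$ for each fixed $p>2$.*

To our knowledge, no constant-factor approximation for the single-path VPN problem was known for any $p>1$. At $p=1$ our constant is larger than $1$, so we do not recover the exact theorem of Goyal et al.

The proof of Theorem 1.1 has two main steps. First we select a *meeting node* on every path of the template, and show that these nodes satisfy the isoperimetric inequality of a two-dimensional space, whatever the graph (Section 2.2). Then we show that in any graph this inequality yields flows with the tail behaviour of a point source in the plane (Section 2.3). Section 3 gives the applications and the matching examples.

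### 1.3. Further Related Work

*Concave Costs.* Fiorini et al. [2010] extended the optimality of trees to concave costs in the symmetric model. Rothvoß and Sanità [2009] gave a constant-factor approximation for concave costs in the asymmetric model. They also proved that the balanced problem is NP-hard already for linear costs. These algorithms produce trees, which the example in Section 1.1 rules out for us.

*Convex Costs.* For known demands and costs $x^p$, constant-factor approximations follow by rounding a fractional routing [Andrews et al. 2012; Makarychev and Sviridenko 2018]. Englert and Räcke [2009] obtained $O(\log n)$-competitive oblivious routings for $\ell_p$ norms, using multipath templates. Single-path templates cannot be analysed by comparison with multipath ones, because the gap between the two can be polynomial.

*Congestion.* Kaklamanis et al. [1991] improved the Borodin–Hopcroft bound to $\Omega(\sqrt n/\Delta)$. Our Theorem 2.1 extends this kind of counting from single nodes to all sets of nodes simultaneously.

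*Isoperimetry and Flows.* Isoperimetric inequalities are known to yield flows of small energy [Thomassen 1992; Benjamini and Kozma 2005]. In those results the energy and the cuts are measured with the same edge weights. Our costs are unrelated to the capacities, so we need a separate bound on every edge. We obtain it from the multiflow theorem of Lovász [1976] and Cherkassky [1977].

## 2. PROOF OF THE TAIL BOUND

### 2.1. Definitions and Notation

We work in the balanced model, and deduce the symmetric case at the end of Section 2.4. Fix a template $\{P_{ij}:i\in I,\,j\in J\}$. For a vector $y$ and a set $A$ of indices, write $y(A):=\sum_{a\in A}y(a)$. Inequalities between vectors are coordinatewise.

The pairs whose paths use an edge $e$ form a bipartite graph on $I\cup J$, and $u(e)$ is its fractional matching number. By König's theorem, there is a set $O(e)\subseteq W$ with $|O(e)|=u(e)$ that contains a member of each such pair. We call its elements the *owners* of $e$. This is the integral form of the cost sharing used by Altın et al. [2007] and Hurkens et al. [2007].

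As in Goyal et al. [2013], add a node $s$, and for each terminal $w$ add an edge $e_w$ from $s$ to the node of $w$. Call the new graph $G^+$, and put $O(e_w):=\{w\}$ and $u(e_w):=1$. For $S\subseteq V$, the cut $\delta(S)$ is taken in $G^+$.

Let $C_{ij}$ be the cycle that leaves $s$ along $e_i$, follows $P_{ij}$, and returns along $e_j$. The words "before" and "after" refer to this order. We have
$$e\in C_{ij}\quad\Longrightarrow\quad i\in O(e)\ \text{ or }\ j\in O(e).\tag{1}$$

A *flow* $\varphi$ assigns a real number to each edge, relative to a fixed orientation. For $\rho,\rho'\in\mathbb R_+^V$, we say that $\varphi$ *moves $\rho$ to $\rho'$* if its net outflow at each $x\in V$ is $\rho(x)-\rho'(x)$. There is no condition at $s$.

### 2.2. Meeting Nodes

**THEOREM 2.1.** *There is a probability distribution $\mu$ on $V$ such that*
$$u(\delta(S))\ge k\sqrt{\mu(S)}\qquad\text{for all }S\subseteq V.$$

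To see where the square root comes from, suppose each path consists of an initial part owned by its sender and a final part owned by its receiver. If the two parts meet in $S$, then both terminals own edges of $\delta(S)$. This can happen for at most $u(\delta(S))^2$ pairs. In a general template, ownership may alternate many times along a path, and we must choose the right point of alternation.

Let $l(e,w)$ be the number of pairs that contain the terminal $w$ and whose cycle uses $e$. Fix a pair $(i,j)$. An edge $e\in C_{ij}$ is a *sender edge* if $i\in O(e)$, and its *weight* is then $l(e,i)$. Otherwise it is a *receiver edge*, and its weight is $l(e,j)$. By (1), $j$ owns every receiver edge. Note that $e_i$ is a sender edge and $e_j$ is a receiver edge.

**LEMMA 2.2.** *There is a node $x_{ij}$ of $P_{ij}$ with the following properties.*

(i) *For every sender edge $e$ after $x_{ij}$, some receiver edge between $x_{ij}$ and $e$ has weight at least that of $e$.*

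(ii) *For every receiver edge $e$ before $x_{ij}$, some sender edge between $e$ and $x_{ij}$ has weight at least that of $e$.*

PROOF. Start with $Q=P_{ij}$. While $Q$ has an edge, let $g$ be an edge of $Q$ of largest weight. If $g$ is a sender edge, replace $Q$ by its part after $g$. Otherwise replace $Q$ by its part before $g$. Let $x_{ij}$ be the node that remains.

A sender edge $e$ after $x_{ij}$ lies on $P_{ij}$, and was discarded in a step that kept an initial part of $Q$. The edge $g$ chosen in that step is a receiver edge, so $g\ne e$. It lies between $x_{ij}$ and $e$, and its weight is at least that of $e$. This proves (i), and (ii) is symmetric. $\square$

PROOF OF THEOREM 2.1. Let $\mu$ be the distribution of $x_{ij}$ for a uniformly random pair $(i,j)$. Fix $S\subseteq V$, and put
$$\beta_I:=\sum_{e\in\delta(S)}|O(e)\cap I|,\qquad \beta_J:=\sum_{e\in\delta(S)}|O(e)\cap J|.$$
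Then $\beta_I+\beta_J=u(\delta(S))$. Call a terminal *active* if it owns an edge of $\delta(S)$. There are at most $\beta_I$ active senders and at most $\beta_J$ active receivers. We count the pairs with $x_{ij}\in S$ in three cases.

*Both terminals are active.* There are at most $\beta_I\beta_J$ such pairs.

*The receiver $j$ is not active.* Let $e$ be the first edge of $\delta(S)$ on $C_{ij}$ after $x_{ij}$. It exists because $s\notin S$. By (1), $i\in O(e)$, so $e$ is a sender edge. Lemma 2.2(i) gives a receiver edge $g$ between $x_{ij}$ and $e$ with $l(e,i)\le l(g,j)$.

Both ends of $g$ lie in $S$, so every cycle $C_{i'j}$ through $g$ contains an edge of $\delta(S)$. Since $j$ is not active, $i'$ must be active. Hence
$$l(e,i)\le l(g,j)\le\beta_I .$$
Charge the pair $(i,j)$ to $(e,i)$. There are $\beta_I$ choices of $e\in\delta(S)$ and $i\in O(e)\cap I$. Any choice that is charged at all is charged at most $l(e,i)\le\beta_I$ times. So this case contains at most $\beta_I^2$ pairs.

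*The sender $i$ is not active.* The last edge $e$ of $\delta(S)$ before $x_{ij}$ is then a receiver edge. Lemma 2.2(ii) gives a sender edge $g$ with both ends in $S$, and as above $l(e,j)\le l(g,i)\le\beta_J$. Charging to $(e,j)$ shows that this case contains at most $\beta_J^2$ pairs.

Altogether, $k^2\mu(S)\le\beta_I\beta_J+\beta_I^2+\beta_J^2\le u(\delta(S))^2$. $\square$

### 2.3. From Cuts to Flows

This section makes no use of the template. Let $\mu$ be a probability distribution on $V$ with support $U$. For $X:U\to\mathbb R$, define
$$\|X\|:=\max_{\emptyset\ne A\subseteq U}\ \frac1{\sqrt{\mu(A)}}\sum_{v\in A}\mu(v)\,|X(v)| .$$
This is the usual weak-$L^2$ norm. It satisfies the triangle inequality, it is monotone in $|X|$, and the constant function $1$ has norm $1$. Taking $A=\{v:|X(v)|>t\}$ gives
$$\mu(\{v:|X(v)|>t\})\le\|X\|^2/t^2\qquad(t>0).\tag{2}$$
For a family of flows $(\theta_v)_{v\in U}$, we write $\|\theta(e)\|$ for the norm of $v\mapsto\theta_v(e)$.

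**THEOREM 2.3.** *Let $z\ge0$ be edge capacities on $G^+$ with $z(\delta(S))\ge\sqrt{\mu(S)}$ for all $S\subseteq V$. Then there are unit $v$-$s$ flows $\theta_v$, for $v\in U$, such that $\|\theta(e)\|\le30\,z(e)$ for every edge $e$.*

By the max-flow min-cut theorem, the hypothesis says that for each $A$, the part of $\mu$ in $A$ can be sent to $s$ with congestion $\sqrt{\mu(A)}$. The conclusion is that one choice of flows does this for all $A$, up to a constant. For other families of demands, passing from dynamic to oblivious routing can lose a logarithmic factor [Goyal et al. 2011].

We use the following result. For a set $T$ of nodes, a *$T$-path* joins two distinct nodes of $T$ and has no inner node in $T$.

**THEOREM 2.4** [LOVÁSZ 1976; CHERKASSKY 1977]. *Let $T$ be a set of at least two nodes in an undirected graph with nonnegative edge capacities. One can assign nonnegative values to the $T$-paths, respecting the capacities, so that for every $t\in T$ the paths ending at $t$ have total value equal to the minimum capacity of a cut separating $t$ from $T\setminus\{t\}$.*

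This is the fractional form of the theorem; see Schrijver [2003, Chapter 73].

We construct $\theta_v$ by letting a unit of mass spread out from $v$ in stages.

*Definition 2.5.* Let $a>0$. A family $(\rho_v)_{v\in U}$ of vectors in $\mathbb R_+^V$ is *$a$-spread* if

- (S1) $\rho_v(V)\le1$ for all $v\in U$;
- (S2) $a\rho_v\le\mu$ for all $v\in U$;
- (S3) $\sum_{v\in U}\mu(v)\rho_v\le\mu$.

One may picture $\rho_v$ as uniform on a region of measure $a$ around $v$. The next lemma enlarges these regions by a constant factor. It preserves (S3) exactly, which keeps the constants from accumulating over the stages.

**LEMMA 2.6.** *Assume the hypothesis of Theorem 2.3, and let $(\rho_v)$ be $a$-spread. There are a $(4a/3)$-spread family $(\rho'_v)$ and flows $\varphi_v$ moving $\rho_v$ to $\rho'_v$ such that, for every edge $e$,*
$$\max_{v\in U}|\varphi_v(e)|\le\frac{z(e)}{\sqrt a}\qquad\text{and}\qquad\sum_{v\in U}\mu(v)|\varphi_v(e)|\le4\sqrt a\,z(e).\tag{3}$$

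PROOF. We sample about $1/(4a)$ members of the family and let them exchange mass with each other. Put $N:=1+\lfloor1/(4a)\rfloor$, so that
$$(N-1)a\le\tfrac14<Na .$$
Draw $v_1,\dots,v_N$ independently from $\mu$. For $r=1,\dots,N$ and $x\in V$, define
$$\sigma_r:=a\rho_{v_r},\qquad \tau_r(x):=\max\Big\{0,\ \sigma_r(x)-\sum_{q\ne r}\sigma_q(x)\Big\}.$$
At each node, at most one $\tau_r$ is positive. So (S1) and (S2) give
$$\tau_r(V)\le a,\qquad\sum_r\tau_r\le\mu,\qquad 0\le\sigma_r-\tau_r\le\sum_{q\ne r}\sigma_q.\tag{4}$$

*The exchange.* Give each edge $e$ of $G^+$ capacity $\sqrt a\,z(e)$. Add nodes $t_1,\dots,t_N$, and join $t_r$ to each $x\in V$ by an edge of capacity $\tau_r(x)$. Let $T:=\{s,t_1,\dots,t_N\}$.

A cut separating $t_r$ from the rest of $T$ has one side of the form $\{t_r\}\cup S$ with $S\subseteq V$. By (4),
$$\tau_r(S)\le\min\{a,\mu(S)\}\le\sqrt{a\,\mu(S)}\le\sqrt a\,z(\delta(S)).$$
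The capacity of the cut is therefore at least $\tau_r(V\setminus S)+\sqrt a\,z(\delta(S))\ge\tau_r(V)$. So Theorem 2.4 gives a system of $T$-paths that saturates every edge at every $t_r$. Fix one such system for each outcome of the sample.

For each path with an end at $t_r$, send half of its value along its part in $G^+$, directed away from $t_r$. Let $\psi_r$ be the sum of these flows. It takes $\tau_r(x)/2$ from each $x\in V$. Let $\alpha_r(x)$ be the amount it delivers to $x$, which is half the value of the paths from $t_r$ whose last edge is $xt_q$ for some $q\neq r$. The remainder is delivered to $s$. The capacities of the edges $xt_q$ give
$$\alpha_r(V)\le\tfrac12\tau_r(V),\qquad\alpha_r\le\tfrac12\sum_{q\ne r}\tau_q,\qquad\sum_r\alpha_r\le\tfrac12\sum_r\tau_r.\tag{5}$$
Each path is used at half its value by at most two of the flows $\psi_r$, so
$$\sum_r|\psi_r(e)|\le\sqrt a\,z(e).\tag{6}$$

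The flow $\psi_r$ moves $\sigma_r$ to the nonnegative vector
$$\sigma'_r:=(\sigma_r-\tau_r)+\tfrac12\tau_r+\alpha_r .$$
By (4) and (5),
$$\sigma'_r(V)\le a,\qquad\sigma'_r\le\sum_{q\ne r}\sigma_q+\tfrac12\mu,\qquad\sum_r\sigma'_r\le\sum_r\sigma_r.\tag{7}$$

*Averaging.* Let $R$ be uniform on $\{1,\dots,N\}$ and independent of the sample, so that $v_R$ has distribution $\mu$. Define
$$\rho'_v:=\tfrac1a\,\mathbb E[\sigma'_R\mid v_R=v],\qquad\varphi_v:=\tfrac1a\,\mathbb E[\psi_R\mid v_R=v].$$
Then $\varphi_v$ moves $\rho_v$ to $\rho'_v$. The first inequality of (7) gives (S1) for the new family.

Given $R$ and $v_R$, each of the other $N-1$ sampled nodes still has distribution $\mu$. By (S3), each corresponding $\sigma_q$ has conditional expectation at most $a\mu$. The second inequality of (7) now gives
$$a\rho'_v\le(N-1)a\mu+\tfrac12\mu\le\tfrac34\mu,$$
which is (S2) with parameter $4a/3$. The third gives (S3):
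$$\sum_v\mu(v)\rho'_v=\frac1{Na}\,\mathbb E\sum_r\sigma'_r\le\frac1{Na}\,\mathbb E\sum_r\sigma_r\le\mu .$$
Finally, (6) gives $|\varphi_v(e)|\le z(e)/\sqrt a$ and
$$\sum_v\mu(v)|\varphi_v(e)|\le\frac1{Na}\,\mathbb E\sum_r|\psi_r(e)|\le4\sqrt a\,z(e).\qquad\square$$

PROOF OF THEOREM 2.3. Let $a_0:=\min_{v\in U}\mu(v)$ and $a_n:=(4/3)^na_0$. Let $\rho^0_v$ be the unit mass at $v$. This family is $a_0$-spread. Repeated use of Lemma 2.6 gives $a_n$-spread families $(\rho_v^n)$, and flows $\varphi^n_v$ that move $\rho_v^n$ to $\rho_v^{n+1}$ and satisfy (3) with $a=a_n$.

By the first bound in (3), the series $\theta_v:=\sum_{n\ge0}\varphi_v^n$ converges absolutely. By (S2), $\rho^n_v\to0$. So $\theta_v$ is a unit $v$-$s$ flow.

Let $A\subseteq U$ have measure $m>0$. The two bounds in (3) give
$$\sum_{v\in A}\mu(v)|\theta_v(e)|\le z(e)\sum_{n\ge0}\min\Big\{\frac m{\sqrt{a_n}},\ 4\sqrt{a_n}\Big\}.$$
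Use the second entry of the minimum when $a_n\le m/4$, and the first otherwise. Each of the two resulting sums has terms at most $2\sqrt m$, decreasing geometrically from the largest with ratio $\sqrt3/2$. Their total is at most $4\sqrt m/(1-\sqrt3/2)<30\sqrt m$. $\square$

### 2.4. Constructing the Hub Routing

PROOF OF THEOREM 1.1. Take $\mu$ from Theorem 2.1, and apply Theorem 2.3 with $z=u/k$. The hub will be a node $v$ drawn from $\mu$.

Cancelling directed cycles does not increase any $|\theta_v(e)|$, so we may assume that no flow leaves $s$. Let $y_w=y_w(v)\ge0$ be the amount that $k\theta_v$ sends along $e_w$. Then
$$\sum_{w\in W}y_w=k,\qquad\|y_w\|\le30,\qquad\|k\theta(e)\|\le30\,u(e).\tag{8}$$

The restriction of $2k\theta_v$ to $G$ sends $2y_w$ units from $v$ to each terminal $w$. We use the template to even out these amounts. Put
$$d_{ij}:=\frac{2(y_i-y_j)}k-\frac{y(I)-y(J)}{k^2}.$$
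Since $y(I)+y(J)=k$, we have $\sum_jd_{ij}=2y_i-1$ and $\sum_id_{ij}=1-2y_j$. For every pair, add a flow of signed value $d_{ij}$ from $i$ to $j$ along $P_{ij}$. The result is a flow $\eta_v$ in $G$ that sends exactly one unit from $v$ to each terminal.

We have $|d_{ij}|\le(2y_i+2y_j+1)/k$. So the sum of $|d_{ij}|$ over the pairs containing a given terminal $w$ is at most $2y_w+3$. By (1),
$$|\eta_v(e)|\le2k|\theta_v(e)|+\sum_{w\in O(e)}\big(2y_w(v)+3\big).$$
With (8) and $|O(e)|=u(e)$, this gives
$$\|\eta(e)\|\le60\,u(e)+63\,u(e)=123\,u(e).\tag{9}$$

By the integrality of single-commodity flows, there is an integral flow with the same supplies and demands as $\eta_v$ that respects the capacities $\lceil|\eta_v(e)|\rceil$. Decomposing it into paths gives a hub routing with hub $v$ and loads $L_v(e)\le\lceil|\eta_v(e)|\rceil$. If $u(e)=0$, then $L_v(e)=0$ by (9). Otherwise $u(e)\ge1$, and
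$$\|L(e)\|\le123\,u(e)+1\le K\,u(e).$$
Inequality (2) completes the proof in the balanced model.

Now take a symmetric template with requirement $u$. Replace each terminal by one sender and one receiver at the same node. Join the sender copy of $i$ to the receiver copy of $j$ by $P_{ij}$ if $i\neq j$, and by the trivial path if $i=j$. Let $\bar u$ be the requirement of this balanced template.

If $D$ is a balanced hose demand, then the values $(D_{ij}+D_{ji})/2$ for $i\ne j$ form a symmetric one. Hence $\bar u\le2u$. Construct $\eta_v$ for the balanced template. The flow $\eta_v/2$ sends one unit to each original terminal, and by (9) we have $\|\eta(e)/2\|\le123\,u(e)$. Round it as before. $\square$

## 3. THE THRESHOLD AT QUADRATIC COSTS

### 3.1. Consequences of the Tail Bound

PROOF OF THEOREM 1.2(a) AND (c). Apply Theorem 1.1 to an optimal template. Let $Y$ be a random variable with density $2\lambda^{-3}$ on $[1,\infty)$. For an edge with $u(e)\ge1$, we have
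$$\Pr[L(e)>t]\le K^2\Pr[Yu(e)>t]\qquad\text{for all real }t.$$
By taking limits, the same holds with both strict inequalities made weak. Each set $\{x:f_e(x)>t\}$ is a half-line or empty, so integrating over $t\geq 0$ gives
$$\mathbb Ef_e(L(e))\le K^2\,\mathbb Ef_e(Yu(e))=2K^2\int_1^\infty\frac{f_e(\lambda u(e))}{\lambda^3}\,d\lambda\le2K^2\,\Gamma f_e(u(e)).$$
Edges with $u(e)=0$ carry no load. Summing over the edges proves (a).

For (c), replace each edge $e$ by $|W|$ parallel edges of unit capacity, where the $r$th has cost $f_e(r)-f_e(r-1)$. These costs are nonnegative and nondecreasing in $r$. So a cheapest integral flow sending one unit from each terminal to $v$ gives a cheapest hub routing with hub $v$. Try every $v$. $\square$

The Borodin–Hopcroft bound comes from the far end of the same tail.

**COROLLARY 3.1** [BORODIN AND HOPCROFT 1982]. *Suppose that $G$ has $n\ge3$ nodes and maximum degree $\Delta$, with one sender and one receiver at each node. Then every template has $\max_eu(e)\ge\sqrt n/(K\Delta^{3/2})$.*

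PROOF. In a hub routing, $2n-2$ paths enter the hub, so some edge has load greater than $n/\Delta$. There are at most $n\Delta$ edges. Under the distribution of Theorem 1.1, some edge $e$ therefore satisfies
$$\frac1{n\Delta}\le\Pr[L(e)>n/\Delta]\le\Big(\frac{K\Delta\,u(e)}n\Big)^2.\qquad\square$$

Applying Theorem 2.1 to a single node of measure at least $1/n$ gives $\Delta\max_eu(e)+2\ge\sqrt n$. This is the order of the bound of Kaklamanis et al. [1991].

### 3.2. Matching Examples

One family of examples is extremal, up to constants, for every convex cost.

**LEMMA 3.2.** *Let $f$ be a convex cost function with $f(1)>0$, and let $n\ge2$ and $x\ge1$ be integers. In each model there is an instance with $k=nx$ and $f_e=f$ for all $e$, such that*
$$\frac{\mathrm{HUB}}{\mathrm{OPT}}\ge\frac1{192\,f(x)}\int_{1/4}^{n/8}\frac{f(\lambda x)}{\lambda^3}\,d\lambda .$$

PROOF. Let $G$ be the $n\times n$ grid. At each diagonal node, place $x$ terminals in the symmetric model, or $x$ senders and $x$ receivers in the balanced model.

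Route from $(a,a)$ to $(b,b)$ along row $a$ and then along column $b$. Here $(a,a)$ is the node of the sender in the balanced model, and $a\le b$ in the symmetric model. For an edge in row $a$ or column $a$, there are $x$ terminals at $(a,a)$ that meet every pair using this edge. Hence $u(e)\le x$ for all $e$, and $\mathrm{OPT}\le2n^2f(x)$.

Consider a hub routing with hub $v$. For odd $m\le n/2$, let $S_m$ be the set of grid nodes in the $m\times m$ square centred at $v$. It contains at most $m$ diagonal nodes, so at least $nx/2$ paths enter it. At most $4m$ grid edges leave $S_m$. By convexity and $f(0)=0$, these edges cost at least
$$4m\,f\Big(\frac{nx}{8m}\Big)\ \ge\ \frac16\int_m^{m+2}4t\,f\Big(\frac{nx}{8t}\Big)\,dt,$$
where we used $m\le t\le3m$.

These edge sets are disjoint for different $m$, and the intervals $[m,m+2]$ cover $[1,n/2]$. Substituting $\lambda=n/(8t)$, we obtain
$$\mathrm{HUB}\ge\frac16\int_1^{n/2}4t\,f\Big(\frac{nx}{8t}\Big)\,dt=\frac{n^2}{96}\int_{1/4}^{n/8}\frac{f(\lambda x)}{\lambda^3}\,d\lambda.\qquad\square$$

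PROOF OF THEOREM 1.2(b). Put
$$F(x):=\int_1^\infty\frac{f(\lambda x)}{\lambda^3}\,d\lambda=x^2\int_x^\infty\frac{f(t)}{t^3}\,dt .$$
Letting $n\to\infty$ in Lemma 3.2 shows that the supremum of $\mathrm{HUB}/\mathrm{OPT}$ is at least $F(x)/(192f(x))$ for every integer $x\ge1$. For real $x\ge1$, we have $F(x)\le4F(\lfloor x\rfloor)$ and $f(x)\ge f(\lfloor x\rfloor)$. So the supremum is at least $\Gamma(f)/768$. $\square$

PROOF OF COROLLARY 1.3. For $1\le p<2$ we have $\Gamma(x^p)=1/(2-p)$, and Theorem 1.2 applies.

Let $p\ge2$. No load exceeds $2k$, so for an edge with $u(e)\ge1$, Theorem 1.1 gives
$$\mathbb E\Big(\frac{L(e)}{u(e)}\Big)^p\le1+\int_1^{2k}p\lambda^{p-1}\Pr[L(e)>\lambda u(e)]\,d\lambda\le1+pK^2\int_1^{2k}\lambda^{p-3}\,d\lambda .\tag{10}$$
This bounds $\mathrm{HUB}/\mathrm{OPT}$ from above. Lemma 3.2 with $x=1$ gives the lower bound $\frac1{192}\int_{1/4}^{k/8}\lambda^{p-3}\,d\lambda$. Both bounds are $\Theta(\log k)$ for $p=2$, and $\Theta(k^{p-2})$ for fixed $p>2$. $\square$

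It follows that $K^2/\lambda^2$ in Theorem 1.1 cannot be replaced by any function that is $o(1/\lambda^2)$. Otherwise the first inequality of (10) would give a ratio of $o(\log k)$ at $p=2$.

## 4. CONCLUSION

With unit marginals and symmetric or balanced traffic, single-path oblivious routing forces the reserved capacities to satisfy a two-dimensional isoperimetric inequality. The square root in the Borodin–Hopcroft bound reflects this dimension, and so does the exponent at which a single hub stops being a constant-factor approximation. We do not know whether some other family of templates gives a constant-factor approximation for $p\ge2$.

We have not tried to optimize $K$. A more interesting question is whether our tail bound can be combined with the sharp first moment of Goyal et al. [2013].

*Hub Conjecture.* For every $\varepsilon>0$ there is a constant $K_\varepsilon$ such that every symmetric single-path template with unit marginals admits a random hub routing with $\mathbb E\,L(e)\le(1+\varepsilon)u(e)$ and $\Pr[L(e)>\lambda u(e)]\le K_\varepsilon/\lambda^2$ for all $e$ and all $\lambda>0$.

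This would imply that in the symmetric model the worst-case ratio $\mathrm{HUB}/\mathrm{OPT}$ tends to $1$ as $p$ decreases to $1$.

## REFERENCES

- Altın, A., Amaldi, E., Belotti, P., and Pınar, M. Ç. 2007. Provisioning virtual private networks under traffic uncertainty. *Networks* 49, 1, 100–115.
- Andrews, M., Fernández Anta, A., Zhang, L., and Zhao, W. 2012. Routing for power minimization in the speed scaling model. *IEEE/ACM Trans. Netw.* 20, 1, 285–294.
- Benjamini, I. and Kozma, G. 2005. A resistance bound via an isoperimetric inequality. *Combinatorica* 25, 6, 645–650.
- Borodin, A. and Hopcroft, J. E. 1982. Routing, merging and sorting on parallel models of computation. In *Proceedings of STOC*. 338–344.
- Cherkassky, B. V. 1977. A solution of a problem on multicommodity flows in a network (in Russian). *Ekonomika i Matematicheskie Metody* 13, 1, 143–151.
- Duffield, N. G., Goyal, P., Greenberg, A., Mishra, P., Ramakrishnan, K. K., and van der Merwe, J. E. 1999. A flexible model for resource management in virtual private networks. In *Proceedings of SIGCOMM*. 95–108.
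- Englert, M. and Räcke, H. 2009. Oblivious routing for the $L_p$-norm. In *Proceedings of FOCS*. 32–40.
- Fingerhut, J. A., Suri, S., and Turner, J. S. 1997. Designing least-cost nonblocking broadband networks. *J. Algor.* 24, 2, 287–309.
- Fiorini, S., Oriolo, G., Sanità, L., and Theis, D. O. 2010. The VPN problem with concave costs. *SIAM J. Disc. Math.* 24, 3, 1080–1090.
- Goyal, N., Olver, N., and Shepherd, F. B. 2011. Dynamic vs. oblivious routing in network design. *Algorithmica* 61, 1, 161–173.
- Goyal, N., Olver, N., and Shepherd, F. B. 2013. The VPN conjecture is true. *J. ACM* 60, 3, Article 17.
- Grandoni, F., Kaibel, V., Oriolo, G., and Skutella, M. 2008. A short proof of the VPN tree routing conjecture on ring networks. *Oper. Res. Lett.* 36, 3, 361–365.
- Gupta, A., Kleinberg, J., Kumar, A., Rastogi, R., and Yener, B. 2001. Provisioning a virtual private network: A network design problem for multicommodity flow. In *Proceedings of STOC*. 389–398.
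- Hurkens, C. A. J., Keijsper, J. C. M., and Stougie, L. 2007. Virtual private network design: A proof of the tree routing conjecture on ring networks. *SIAM J. Disc. Math.* 21, 2, 482–503.
- Kaklamanis, C., Krizanc, D., and Tsantilas, T. 1991. Tight bounds for oblivious routing in the hypercube. *Math. Syst. Theory* 24, 223–232.
- Lovász, L. 1976. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.* 28, 129–138.
- Makarychev, K. and Sviridenko, M. 2018. Solving optimization problems with diseconomies of scale via decoupling. *J. ACM* 65, 6, Article 42.
- Rothvoß, T. and Sanità, L. 2009. On the complexity of the asymmetric VPN problem. In *Proceedings of APPROX*. 326–338.
- Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.
- Thomassen, C. 1992. Isoperimetric inequalities and transient random walks on graphs. *Ann. Probab.* 20, 3, 1592–1600.
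- Valiant, L. G. and Brebner, G. J. 1981. Universal schemes for parallel communication. In *Proceedings of STOC*. 263–277.
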